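# Variance Reduction Needs Memory or Reshuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated methods remove the variance of compression by learning a shift for every client. With $M$ clients and $d$ parameters, this takes $Md$ stored numbers. We prove that memory of this order is necessary, and we determine what is possible with less.

Consider random sparsification with variance parameter $\omega$, and any method that stores $S$ bits in total and whose clients treat the coordinates separately. For $o(\omega Md/S)$ rounds, no such method improves on plain averaging of compressed iterates, even by a constant factor. After $O(\omega Md/S)$ rounds, a method with stateless clients removes the variance completely.

For client sampling and data sampling, the lower bound holds for all algorithms. Given $T$ samples drawn with replacement from $n$ functions, no algorithm with $ST\ll n^2$ beats SGD, whereas Random Reshuffling solves the same instances in one epoch with logarithmic memory. The lower bounds have the exact leading constant.

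## 1 Introduction

We consider federated empirical risk minimization,
$$
\min_{x\in\mathbb R^d}\Big[f(x)=\frac1M\sum_{m=1}^M f_m(x)\Big],\qquad f_m(x)=\frac1n\sum_{i=1}^n f_{m,i}(x),\tag{1}
$$
where client $m$ holds $f_m$ and communicates with a server. In cross-device applications $M$ is very large, and keeping a state for each client is a serious burden (Kairouz et al., 2021).

**Compression.** Unbiased compression shortens messages but adds noise (Alistarh et al., 2017). With heterogeneous data, this noise persists at the solution. Malinovsky & Richtárik (2022) combined compression with local Random Reshuffling (RR) in their method FedCRR, and found that compression dominates the error. Sadiev et al. (2022) observed the same for compressed gradients, where compression erases the advantage of RR over SGD.

**Variance reduction.** Both papers repair this with shifts, following DIANA (Mishchenko et al., 2019). FedCRR-VR stores one vector per client, and DIANA-RR stores $n$. The accelerated method ADIANA (Li et al., 2020) also uses shifts. For sampling noise, SAGA stores a table (Defazio et al., 2014), while SVRG periodically visits every function exactly once (Johnson & Zhang, 2013). Each of these methods either has a large memory or samples without replacement. We ask whether there is a third way.

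**Sampling without replacement.** RR is known to outperform SGD after sufficiently many epochs (Mishchenko et al., 2020). The lower bounds in this literature concern particular update rules (Safran & Shamir, 2020; see the survey of Emmanouilidis, 2027). They leave open whether a better method of comparable memory could close the gap while sampling with replacement.

**Lower bounds.** He et al. (2023) determined the round complexity of linear-span methods with unbiased compression and unlimited memory. Arjevani (2017) and Arjevani et al. (2020) proved limits on variance reduction when the index of the sampled function is hidden. We reveal the index. Known memory lower bounds for regression and convex optimization exploit high-dimensional geometry (Sharan et al., 2019; Marsden et al., 2022), whereas our instances are separable and have condition number one.

The closest work concerns the random-query model of Raz & Zhan (2020), in which a machine with $S$ bits of memory sees $T$ random entries of an $n$-bit string. Dinur (2024) proved that computing the parity or the majority with bounded error requires $ST=\tilde\Omega(n^2)$. For optimization, this covers squared error of order $n^{-2}$, where the estimate determines the majority. It does not exclude rates faster than that of SGD at larger errors.

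## 2 Contributions

Let $\mu$ be the strong convexity constant, and let $\zeta^2$ bound $\frac1M\sum_m\|\nabla f_m(x_*)\|^2$. The letter $C$ denotes absolute constants that may change from line to line.

**Memory is necessary.** For every coordinatewise method with $S$ bits of memory, there is a quadratic problem on which, after $T$ rounds,
$$
\mathbb E\|x_T-x_*\|^2\ \ge\ \big(1-C\delta^{1/6}\big)\,\frac{\omega\zeta^2}{\mu^2M(T+\omega)},\qquad \delta=\frac{S(T+\omega)}{\omega Md}.
$$
The fraction is exactly the error of FedCRR with a decreasing server stepsize on these instances. The first factor says that, while $\delta$ is small, nothing improves on it. This includes local steps, momentum, error feedback and arbitrary computation at the server.

**The threshold is exact.** We show how to recover a full gradient in $O(\omega Md/S)$ rounds. This determines the trade-off between rounds and memory on the hard instances up to constant factors (Table 1). It also gives linear convergence with stateless clients for general strongly convex problems.

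**Reshuffling replaces memory.** The same barrier holds for random client participation and for data sampled with replacement, with no restriction on the algorithm other than its memory. In all three settings it disappears under sampling without replacement.

*Table 1. Rounds needed for squared error $\varepsilon$ on the instances (2), with $\mu=\zeta=1$ and parameters in the range of Corollary 1.*

| Method | Coordinates sent | Memory in bits | Rounds |
|---|---|---|---|
| FedCRR with server averaging | independent over rounds | $\tilde O(d)$ | $O(\omega/(M\varepsilon))$ |
| FedCRR-VR | independent over rounds | $\tilde O(Md)$ | $\tilde O(\omega)$ |
| Algorithm 1 | independent over rounds | $S$ | $O(\omega Md/S)$ |
| **Any coordinatewise method** | independent over rounds | $S$ | $\Omega\big(\omega\min\{\frac1{M\varepsilon},\frac{Md}S\}\big)-\omega$ |
| One sweep | without replacement | $\tilde O(d)$ | $\lceil1+\omega\rceil$ |

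## 3 Preliminaries

### 3.1 Functions

**Assumption 1.** Each $f_m$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex.

We write $\kappa=L/\mu$ and $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. The lower bounds use the family
$$
f_{m,i}(x)=\frac\mu2\|x-c_m\|^2,\qquad c_m=\frac{\zeta}{\mu\sqrt d}\,b_m,\qquad b_m\in\{-1,1\}^d.\tag{2}
$$
Here $x_*=\frac1M\sum_mc_m$ and $\frac1M\sum_m\|\nabla f_m(x_*)\|^2\le\zeta^2$.

### 3.2 Compression operator

**Definition 1.** Let $0<p\le\frac12$. A *mask* $z\in\{0,1\}^d$ either has exactly $pd$ ones in uniformly random positions (RandK), or has independent entries of mean $p$. Random sparsification is $\mathcal C(v)=p^{-1}z\odot v$.

This operator is unbiased, and $\mathbb E\|\mathcal C(v)-v\|^2=\omega\|v\|^2$ with $\omega=1/p-1\ge1$. Unless stated otherwise, masks are independent across clients and rounds. A *cell* is a pair $(m,j)$ of a client and a coordinate.

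### 3.3 Methods with bounded memory

**Definition 2.** An *$S$-bit coordinatewise method* for (2) keeps, between rounds, a server state and a possibly empty register for each cell. Their total length is at most $S\ge1$ bits. A round has three steps.

1. The server broadcasts its state.
2. Client $m$ sends $\mathcal C(v_m)$. The $j$-th entry of $v_m$ is a function of $b_{m,j}$, register $(m,j)$ and the broadcast.
3. The server updates its state using the messages and masks. Register $(m,j)$ is updated using its content, $b_{m,j}$ and anything the server knew during the round.

The output $x_T$ is a function of the final server state. All these functions are arbitrary. They may depend on the round number and on a shared random string, neither of which counts as memory.

The family (2) is separable. A method is therefore coordinatewise whenever its clients form linear combinations of local gradients, stored vectors and broadcast vectors, with coefficients that are fixed or chosen by the server. This covers finite-precision implementations of compressed SGD, error feedback, DIANA, ADIANA, and the three methods of Malinovsky & Richtárik (2022).

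Some restriction on the clients is needed. With $pd=1$, an unrestricted client could copy one chosen number into all $d$ entries, and so choose its own mask.

## 4 Compression with Bounded Memory

**Theorem 1.** *Draw the signs in (2) independently and uniformly. For every $T\ge1$, every $S$-bit coordinatewise method satisfies*
$$
\mathbb E\|x_T-x_*\|^2\ge\big(1-C\delta^{1/6}\big)\frac{\omega\zeta^2}{\mu^2M(T+\omega)},\qquad\delta=\frac{S(T+\omega)}{\omega Md}.
$$

The leading constant is optimal. A local epoch with stepsize $1/\mu$ ends at $c_m$. Compress this iterate as FedCRR does, start at $x_0=0$, and set
$$
x_{t+1}=(1-\gamma_t)x_t+\frac{\gamma_t}M\sum_m\mathcal C(c_m).\tag{3}
$$
For $\gamma_t=1/(t+1+\omega)$, the output is the sum of the $T$ averaged messages divided by $T+\omega$. Its expected squared error is
$$
\frac{\omega^2+T\omega}{(T+\omega)^2}\cdot\frac{\zeta^2}{\mu^2M}=\frac{\omega\zeta^2}{\mu^2M(T+\omega)}.
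$$
This method stores only $d$ integer counters.

In contrast, consider the shifts of FedCRR-VR, started at zero and learned with stepsize $p$. They record each entry of $c_m$ when it is first sent. Their average has expected squared error $(1-p)^T\zeta^2/(\mu^2M)$, which falls below half the error of (3) within $O(\omega)$ rounds. By Theorem 1, every coordinatewise method that does so needs $\Omega(Md)$ bits.

**Idea of the proof.** Compare the actual run with a run in which one cell is never transmitted. A small memory can tell these runs apart for only a few cells. The second run does not depend on the sign in that cell, so the likelihood ratio of the two runs yields a Bayesian Cramér–Rao inequality.

The difficulty is that the ratios of different cells are correlated. We show that their first-order correlations are governed by posterior covariance matrices of the masks. Positive semidefiniteness of these matrices gives exactly the variance of (3). The remainder is of second order, and becomes small once we reveal the masks of a few cells.

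## 5 Variance Reduction with Bounded Memory

To average vectors exactly, the server must count each cell once. Raz & Zhan (2020) discuss this memory-bounded coupon collector problem. Processing the cells in separate groups loses a logarithmic factor, which we avoid by opening them at a steady rate. Put $N=Md\ge2$.

> **Algorithm 1: Exact averaging of $v_1,\dots,v_M$.**
>
> **Parameters:** $s$, the rate $r=ps/8$, and $W=\lceil N/r\rceil+\lceil5p^{-1}\log N\rceil$.
>
> Number the cells $1,\dots,N$. Start with a zero accumulator and an empty pending set $P$. In rounds $t=1,\dots,W$:
> 1. Open each cell $c$ with $\lceil c/r\rceil=t$ and add it to $P$.
> 2. Each client sends $\mathcal C(v_m)$. For each transmitted cell $(m,j)\in P$, add $v_{m,j}/M$ to entry $j$ of the accumulator and remove the cell from $P$.
> 3. Let $a_c$ be the number of rounds for which $c$ has been open. Fail if $\sum_{c\in P}pa_c/2>s$.
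>
> Return the accumulator if $P$ is empty. Otherwise fail.

**Theorem 2.** *Let $s\ge20\log(N/p)$. Algorithm 1 stores at most $3s$ bits besides the accumulator and uses $W=O(\omega(N/s+\log N))$ rounds. It fails with probability at most $N^{-3}$, and otherwise returns $\frac1M\sum_mv_m$.*

**Corollary 1.** *Let $\mu=\zeta=1$. Let $T(\varepsilon,S)$ be the least number of rounds in which an $S$-bit coordinatewise method reaches expected squared error $\varepsilon$ on every instance (2). If*
$$Cd\log(N/p)\le S\le N/\log N\quad\text{and}\quad N^{-3}\le\varepsilon\le1/M,$$
*then*
$$
T(\varepsilon,S)+\omega=\Theta\Big(\omega\min\Big\{\frac1{M\varepsilon},\frac{Md}S\Big\}\Big).
$$

If the coordinates are sampled without replacement, no pending set is needed. One sweep through a permutation of the coordinates gives the exact average in $W=\lceil1+\omega\rceil$ rounds, and the same permutation can be used every time. With $\tilde O(d)$ memory, this saves a factor $\tilde\Omega(M)$ in rounds at high accuracy.

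Either routine gives linear convergence on general problems. We use loopless Katyusha (Allen-Zhu, 2017; Kovalev et al., 2020) with compressed gradient differences. Such methods are known when the reference gradient is sent uncompressed (Qian et al., 2020; Stanko et al., 2024), and we change only how that gradient is obtained.

> **Algorithm 2: One stage with stateless clients, started at $x_0$.**
>
> **Parameters:** $\tau=1/W$, $L'=L(1+2\omega W/M)$, $\theta=\min\{1/2,\sqrt{\mu/L'}\}$.
>
> Set $y=z=w=x_0$. Whenever $w$ is set, compute $\nabla f(w)$ by exact averaging, repeating after a failure. Perform $\lceil6/\theta\rceil$ steps:
> 1. $x=\theta z+\tau w+(1-\theta-\tau)y$.
> 2. $g=\nabla f(w)+\frac1M\sum_m\mathcal C(\nabla f_m(x)-\nabla f_m(w))$, with independent masks.
> 3. $y^+=x-g/L'$ and $z^+=z-g/(\theta L')$. Set $w^+=y$ with probability $\tau$, and otherwise keep $w$.
>
> Return the average of the points $y$ used in step 1.

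**Theorem 3.** *Under Assumption 1, restarting Algorithm 2 from its output reduces the expected objective gap by a factor $\varepsilon\le1/2$ within*
$$
O\Big(\big(W+\sqrt\kappa+\sqrt{\omega W\kappa/M}\big)\log\tfrac1\varepsilon\Big)
$$
*expected rounds. Clients store nothing. The server stores $O(d)$ real numbers and the bits of the averaging routine.*

With sweeps, this is $O((\omega+(1+\omega/\sqrt M)\sqrt\kappa)\log\frac1\varepsilon)$. This is the rate of ADIANA (He et al., 2023), obtained without shifts.

## 6 Client Sampling and Data Sampling

In this section, algorithms need not be coordinatewise. Both theorems use (2) with $d=1$ and uniform signs, and the instances embed in any dimension.

**Theorem 4.** *Suppose that each client is available in each round independently with probability $p\le\frac12$, and put $\omega=1/p-1$. Available clients may send arbitrary uncompressed messages. Every method in which the server and clients together store $S$ bits satisfies*
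$$
\mathbb E\|x_T-x_*\|^2\ge\big(1-C\delta^{1/6}\big)\frac{\omega\zeta^2}{\mu^2M(T+\omega)},\qquad\delta=\frac{S(T+\omega)}{\omega M}.
$$

For data sampling, take $n$ functions $f_i(x)=\frac\mu2(x-\zeta b_i/\mu)^2$ on one machine.

**Theorem 5.** *Suppose that at each of $T$ steps an algorithm receives an independent uniform index $i$ and the entire function $f_i$. If it keeps $S$ bits between steps, then*
$$
\mathbb E|x_T-x_*|^2\ge\big(1-C\delta^{1/6}\big)\frac{\zeta^2}{\mu^2(T+n)},\qquad\delta=\frac{(S+\log_2(T+n))(T+n)}{n^2}.
$$

SGD from zero with stepsizes $1/(\mu(t+1+n))$ has expected squared error at most $\zeta^2/(\mu^2(T+n))$. It is thus asymptotically optimal on these instances among all algorithms with polylogarithmic memory, for up to $n/\operatorname{polylog}n$ epochs. RR and Shuffle-Once with stepsizes $1/(\mu(t+1))$ reach $x_*$ in one epoch, storing one counter.

## 7 Conclusion

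When sampling is independent, variance reduction has a price: memory multiplied by the number of passes must be at least of the order of the number of objects sampled. For sparsification these objects are the $Md$ cells, which explains the size of the shifts. Sampling without replacement avoids this price.

Our lower bounds already hold at $\kappa=1$. We do not know whether the joint dependence on memory and $\kappa$ in Theorem 3 is optimal.

# Supplementary Materials

## A Basic Facts

Information is measured in nats.

**Proposition 1.** For distributions $P,Q$, an event $E$ and a function $h\ge0$,
$$
\mathrm{KL}(P\|Q)\ge2(P(E)-Q(E))^2,\qquad \mathrm{KL}(P\|Q)\ge\big(\sqrt{P(E)}-\sqrt{Q(E)}\big)^2,
$$
and $\mathbb E_P\log h\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qh$. If $X_1,\dots,X_N$ are independent, then $\sum_iI(X_i;Y)\le I(X;Y)$.

**Proposition 2** (Joag-Dev & Proschan, 1983). Let $z$ be a mask. If the functions $h_j\ge0$ are all nondecreasing, or all nonincreasing, then $\mathbb E\prod_jh_j(z_j)\le\prod_j\mathbb Eh_j(z_j)$.

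**Proposition 3.** If $f$ is convex and $L$-smooth, then $\|\nabla f(x)-\nabla f(w)\|^2\le2LD_f(w,x)$.

## B General Lemmas

### B.1 Block protocols

In this section, $N$ denotes a number of *sites*, and all observations take finitely many values. A *block protocol* consists of the following.

- The signs $b\in\{-1,1\}^N$ are uniform.
- For each block $k=1,\dots,K$ and site $i$ there is a *pattern* $X_{k,i}$. The patterns are mutually independent and independent of $b$. Each takes the special value $\varnothing$, meaning that the site is absent, with probability $q$.
- Given $b$, the patterns and $Y_{<k}$, the law of the record $Y_k$ depends only on $Y_{<k}$, on $X_k=(X_{k,i})_i$, and on the signs of the sites present in block $k$.

Put
$$
\bar b=\frac1N\sum_ib_i,\qquad\beta=\frac{1-q}q,\qquad\mathcal I=\sum_kI(X_k;Y_k\mid Y_{<k},b).
$$

**Lemma 1.** *Let $0<\eta\le1/20$, $q\ge1/3$ and $\beta\ge\eta$. Every function $\hat b$ of $Y=(Y_1,\dots,Y_K)$ satisfies*
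$$
\mathbb E(\hat b-\bar b)^2\ge\frac{1-C\eta-C\mathcal I/(\eta^4N)}{N(1+K\beta)}.
$$

The proof occupies Sections B.2–B.5. Its outline follows the van Trees inequality (Gill & Levit, 1995). Changing one input at a time is familiar from distributed estimation (Braverman et al., 2016). Section B.2 adapts the pinning argument of Montanari (2008) and Raghavendra & Tan (2012).

### B.2 Revealing a few sites

**Lemma 2.** *There is a set $A$ of fewer than $\eta N$ sites with the following property. Append $X_{k,A}=(X_{k,i})_{i\in A}$ to each $Y_k$. For the enlarged records, define*
$$
I_i=\sum_kI(X_{k,i};Y_k\mid Y_{<k},b),\qquad J_{ij}=\sum_kI(X_{k,i};X_{k,j}\mid Y_{\le k},b).
$$
*Then $\sum_{i\notin A}I_i\le\mathcal I$ and $\sum_{i,j\notin A,\ i\ne j}J_{ij}\le2\mathcal I/\eta$.*

*Proof.* Throughout this proof, $Y$ denotes the original records. Given $(Y_{<k},b)$, the pair $(X_k,Y_k)$ is independent of earlier patterns. Appending earlier patterns therefore changes none of the terms for block $k$. The first bound then holds for every $A$, by Proposition 1 and the chain rule.

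For the second bound we may assume $N\ge2$. Let $\Phi(r)$ be the average, over $|A|=r$ and $i\notin A$, of
$$
\sum_kI(X_{k,i};Y_k\mid X_{k,A},Y_{<k},b).
$$
The chain rule gives $\sum_{r=0}^{N-1}\Phi(r)=\mathcal I$.

For independent $U,U'$ we have $I(U;Y\mid U')-I(U;Y)=I(U;U'\mid Y)$. Hence $\Phi(r+1)-\Phi(r)$ is the average of $J_{ij}$ over $|A|=r$ and distinct $i,j\notin A$. In particular, $\Phi$ is nondecreasing.

For $r_0=\lceil\eta N\rceil\le N/2$, it follows that $\Phi(r_0)\le2\mathcal I/N$. So some $r<r_0$ has $\Phi(r+1)-\Phi(r)\le2\mathcal I/(\eta N^2)$. Choose a set $A$ of this size for which the sum of the $J_{ij}$ is at most its average. ∎

From now on we use the enlarged records, and $i,j$ range over sites outside $A$.

### B.3 Likelihood ratios

Fix a value $y$ of $Y$. For $c\in\{-1,0,1\}^N$, let $g_k(c)$ be the probability of the record $y_k$ after $y_{<k}$ when the sites with $c_i=0$ are forced to be absent and the others have signs $c_i$. Put $G_k(c)=\prod_{l\le k}g_l(c)$. For each $c$, this is a probability distribution on prefixes $y_{\le k}$.

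Write $c^{i\sigma}$ for $c$ with entry $i$ replaced by $\sigma$. A site is absent with probability $q$, so
$$
g_k(c)\ge q\,g_k(c^{i0}).\tag{4}
$$

Given $(b,Y_{\le k})$, let $p_{k,i}$ be the probability that site $i$ is absent in block $k$. Let $\Gamma_k$ be the conditional covariance matrix of these absence indicators. By Bayes' rule, for $i\ne j$,
$$
p_{k,i}=q\frac{g_k(b^{i0})}{g_k(b)},\qquad\Gamma_{k,ij}=q^2\frac{g_k(b^{i0,j0})}{g_k(b)}-p_{k,i}p_{k,j}.\tag{5}
$$

We discard the sites that the protocol follows closely. Define
$$
\Lambda_i=\max_{k\le K,\ \sigma=\pm1}\Big|\log\frac{G_k(b^{i\sigma})}{G_k(b^{i0})}\Big|,\qquad a_i=\Big(1-\frac{\Lambda_i}\eta\Big)_+,\qquad v_i=a_i\frac{G_K(b^{i0})}{G_K(b)}.
$$
Here $\Lambda_i=\infty$ if any probability in its definition vanishes. Every product containing a factor $a_i=0$ is understood to be zero.

The weight $a_i$ does not depend on $b_i$. If $a_i>0$, then by (5),
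$$
v_i\le e^\eta,\qquad p_{k,i}\ge qe^{-2\eta}\quad\text{for all }k.\tag{6}
$$

**Lemma 3.** $\mathbb Ev_i\ge1-2\eta-CI_i/\eta^4$.

*Proof.* Let $\ell_k=G_k(b^{i0})/G_k(b)$. Then $\ell_0=1$ and $\ell_k=\ell_{k-1}p_{k,i}/q$, so $\ell_k$ is a martingale. Stop it when $|\ell_k-1|$ first exceeds $\eta^2$.

Until then, its increments have size at most $6|p_{k,i}-q|$. Proposition 1 gives $\sum_k\mathbb E(p_{k,i}-q)^2\le I_i/2$. By orthogonality of the increments and Chebyshev's inequality, the martingale is stopped with probability at most $18I_i/\eta^4$. Its value when stopped is at most $6$.

Now draw $y$ from $G_K(b^{i0})$. By (4), this law is absolutely continuous with respect to the actual law for either value of $b_i$. Change measure at the stopping time and take a union bound over the two values of $b_i$. With probability at least $1-CI_i/\eta^4$, neither of the two ratios is stopped. In that case $\Lambda_i\le2\eta^2$, so $a_i\ge1-2\eta$. Finally, $\mathbb Ev_i$ is the expectation of $a_i$ under this law. ∎

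### B.4 Pairs of sites

The next lemma is the main step. It says that the correlation of $b_iv_i$ and $b_jv_j$ is cancelled, to first order, by the posterior covariances.

**Lemma 4.** *For $i\ne j$,*
$$
\Big|\mathbb E\Big[b_ib_jv_iv_j\Big(1+\sum_k\frac{\Gamma_{k,ij}}{p_{k,i}p_{k,j}}\Big)\Big]\Big|\le\frac{CK}{\eta^2}J_{ij}.
$$

*Proof.* Fix all signs other than $b_i,b_j$. A superscript $\sigma\tau$ indicates that entries $i,j$ equal $\sigma,\tau\in\{-,0,+\}$. Call the four pairs with nonzero entries *corners*. The weight $a_i$ depends only on $\tau$, and $a_j$ only on $\sigma$. For a corner, put
$$
Q_k^{\sigma\tau}=\frac{g_k^{00}g_k^{\sigma\tau}}{g_k^{0\tau}g_k^{\sigma0}},\qquad h_k^{\sigma\tau}=\bigg|\sqrt{g_k^{00}}-\sqrt{\frac{g_k^{0\tau}g_k^{\sigma0}}{g_k^{\sigma\tau}}}\bigg|.
$$
Set $h_k^{\sigma\tau}=0$ if $g_k^{\sigma\tau}=0$. We use $Q_k^{\sigma\tau}$ only where its denominator is positive.

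By (5), $\Gamma_{k,ij}/(p_{k,i}p_{k,j})=Q_k-1$. Conditionally on the other signs, the expectation in the lemma is therefore $\frac14\sum_yH(y)$, where
$$
H(y)=\sum_{\sigma,\tau=\pm}\sigma\tau\,a_i^\tau a_j^\sigma\,\frac{G_K^{0\tau}G_K^{\sigma0}}{G_K^{\sigma\tau}}\Big(1+\sum_k(Q_k^{\sigma\tau}-1)\Big).
$$
Let $J$ be the sum over the corners of $\sum_kI(X_{k,i};X_{k,j}\mid Y_{\le k})$, computed with the signs fixed at that corner. It suffices to prove $\sum_y|H(y)|\le CKJ/\eta^2$.

*Step 1: two information bounds.* Apply Proposition 1 to the posterior law of $(X_{k,i},X_{k,j})$ and the product of its marginals, with the event that both sites are absent. By (5), the squared difference of the square roots of its two probabilities is $q^2(h_k^{\sigma\tau})^2/g_k^{\sigma\tau}$. The difference of the probabilities is $\Gamma_{k,ij}^{\sigma\tau}$. Thus, for every corner,
$$
\sum_k\sum_{y_{\le k}}G_{k-1}^{\sigma\tau}(h_k^{\sigma\tau})^2\le9J,\qquad\sum_yG_K^{\sigma\tau}\Big(\sum_k|\Gamma_{k,ij}^{\sigma\tau}|\Big)^2\le KJ.\tag{7}
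$$
The second inequality also uses Cauchy–Schwarz.

*Step 2: comparing the corners.* Call a corner *active* at $y$ if $a_i^\tau a_j^\sigma>0$. We treat the corner $++$, and the others are symmetric. Define
$$
u_k=\max_{\sigma,\tau=\pm}\frac{h_k^{\sigma\tau}}{\sqrt{g_k^{++}}},\qquad U_k^{++}=\sum_{l\le k}u_l.
$$
Call a prefix $y_{\le k}$ *balanced* if, for all $l\le k$, we have $G_l^{++}>0$ and each of $G_l^{0+},G_l^{+0},G_l^{-+},G_l^{+-}$ is within a factor $e^{2\eta}$ of $G_l^{++}$. If $++$ is active at $y$, every prefix of $y$ is balanced. Call a balanced prefix *good* if $U_k^{++}\le1/4$. The empty prefix is good.

On a good prefix, for each $l\le k$,
$$
\sqrt{g_l^{00}/g_l^{++}}\ge e^{-4\eta}-u_l\ge\tfrac12.
$$
By (4), all nine numbers $g_l^{\sigma\tau}$ are then positive. For every corner,
$$|1-(Q_l^{\sigma\tau})^{-1/2}|=h_l^{\sigma\tau}/\sqrt{g_l^{00}}\le2u_l\le\tfrac12.$$
Consequently,
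$$
\sum_{l\le k}|\log Q_l^{\sigma\tau}|\le8U_k^{++}\le2.\tag{8}
$$
We also have the identities
$$
G_k^{00}=\frac{G_k^{0+}G_k^{+0}}{G_k^{++}}\prod_{l\le k}Q_l^{++},\qquad G_k^{--}=\frac{G_k^{+-}G_k^{-+}}{G_k^{++}}\prod_{l\le k}\frac{Q_l^{++}Q_l^{--}}{Q_l^{+-}Q_l^{-+}}.
$$
So on a good prefix, $G_k^{00}$ and all four corner probabilities are within an absolute constant factor of $G_k^{++}$.

If $++$ is active at $y$, then
$$\min\{U_K^{++},\tfrac14\}\le\sum_k\mathbf 1\{y_{<k}\text{ is good}\}\,u_k.$$
Square this, apply Cauchy–Schwarz, and sum out the records after block $k$:
$$
\sum_{y:\ ++\text{ active}}G_K^{++}\min\{U_K^{++},\tfrac14\}^2\le K\sum_k\ \sum_{y_{\le k}:\ y_{<k}\text{ good}}G_{k-1}^{++}\sum_{\sigma,\tau=\pm}(h_k^{\sigma\tau})^2\le CKJ.\tag{9}
$$
The last step replaces $G_{k-1}^{++}$ by $CG_{k-1}^{\sigma\tau}$ and uses (7). The same bound holds at every corner, with $U_K^{\sigma\tau}$ defined symmetrically.

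*Step 3: a pointwise bound.* Suppose first that some active corner, say $++$, has $U:=U_K^{++}\le\frac14$. By (8), every corner satisfies
$$
\frac{G_K^{0\tau}G_K^{\sigma0}}{G_K^{\sigma\tau}}\Big(1+\sum_k(Q_k^{\sigma\tau}-1)\Big)=G_K^{00}\,\frac{1+\sum_k(Q_k^{\sigma\tau}-1)}{\prod_kQ_k^{\sigma\tau}}=G_K^{00}\big(1+O(U^2)\big).
$$
Hence
$$
H(y)=G_K^{00}\big[(a_i^+-a_i^-)(a_j^+-a_j^-)+O(U^2)\big].
$$
For every $k$ and $\sigma=\pm$,
$$
\log\frac{G_k^{\sigma+}}{G_k^{0+}}-\log\frac{G_k^{\sigma-}}{G_k^{0-}}=\sum_{l\le k}\log\frac{Q_l^{\sigma+}}{Q_l^{\sigma-}}.
$$
By (8), this gives $|a_i^+-a_i^-|\le16U/\eta$, and the same holds for $j$. Therefore $|H(y)|\le CG_K^{++}U^2/\eta^2$.

Suppose instead that every active corner has $U_K^{\sigma\tau}>\frac14$. By (6), the term of an active corner in $H(y)$ has absolute value at most $CG_K^{\sigma\tau}(1+\sum_k|\Gamma_{k,ij}^{\sigma\tau}|)$. The other terms vanish.

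In both cases,
$$
|H(y)|\le C\sum_{\sigma\tau\text{ active}}G_K^{\sigma\tau}\Big[\eta^{-2}\min\{U_K^{\sigma\tau},\tfrac14\}^2+\Big(\sum_k|\Gamma_{k,ij}^{\sigma\tau}|\Big)^2\Big].
$$
Sum over $y$ using (7) and (9), and average over the other signs. ∎

### B.5 Proof of Lemma 1

Let $V=\sum_{i\notin A}b_iv_i$ and $\xi=\eta+\mathcal I/(\eta^4N)$. For any function $\psi$ of $Y$ and the signs other than $b_i$,
$$
\mathbb E[b_iv_i\psi]=\mathbb E_b\sum_yb_i\,a_i\,G_K(b^{i0})\,\psi=0,
$$
because only the first factor depends on $b_i$. Take $\psi=\bar b-b_i/N-\hat b$. Lemmas 2 and 3 give
$$
\mathbb E[V(\bar b-\hat b)]=\frac1N\sum_{i\notin A}\mathbb Ev_i\ge1-C\xi.\tag{10}
$$

Each $\Gamma_k$ is positive semidefinite, so its quadratic form at the vector $(b_iv_i/p_{k,i})_i$ is nonnegative. Add these $K$ forms to $V^2$. Since $\Gamma_{k,ii}=p_{k,i}(1-p_{k,i})$, we obtain
$$
V^2\le\sum_iv_i^2\Big(1+\sum_k\frac{1-p_{k,i}}{p_{k,i}}\Big)+\sum_{i\ne j}b_ib_jv_iv_j\Big(1+\sum_k\frac{\Gamma_{k,ij}}{p_{k,i}p_{k,j}}\Big).
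$$
By (6) and $\mathbb Ep_{k,i}=q$, the first sum has expectation at most $Ne^{4\eta}(1+K\beta)$. By Lemmas 2 and 4, the second has expectation at most $CK\mathcal I/\eta^3\le CK\beta\,\mathcal I/\eta^4$. Thus
$$
\mathbb EV^2\le N(1+K\beta)(1+C\xi).\tag{11}
$$
By Cauchy–Schwarz, (10) and (11),
$$N(1+K\beta)\,\mathbb E(\hat b-\bar b)^2\ge\frac{(1-C\xi)_+^2}{1+C\xi}\ge1-3C\xi.\qquad∎$$

## C Proofs of the Lower Bounds

### C.1 Splitting information among coordinates

The entries of a RandK mask are dependent. We handle this with an analogue of an inequality of Carlen et al. (2006).

**Lemma 5.** *Let the rows of a matrix $Z$ be independent masks, and let $Z^j$ be its $j$-th column. For every random variable $Y$, we have $\sum_jI(Z^j;Y)\le2I(Z;Y)$.*

*Proof.* We first show that, for all functions $h_j\ge0$,
$$
\mathbb E\prod_jh_j(Z^j)\le\prod_j\big(\mathbb Eh_j(Z^j)^2\big)^{1/2}.\tag{12}
$$
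For one row, every $h_j$ is monotone on $\{0,1\}$. Separate the nondecreasing factors from the others, apply Cauchy–Schwarz, and use Proposition 2 on each group. For several rows, apply this to the last row conditionally on the others, and use induction.

Fix $y$. Let $h_j^2$ be the density of the law of $Z^j$ given $Y=y$, relative to its unconditional law. The right side of (12) is then $1$. The variational inequality in Proposition 1 gives
$$\frac12\sum_j\mathrm{KL}(P_{Z^j\mid y}\|P_{Z^j})\le\mathrm{KL}(P_{Z\mid y}\|P_Z).$$
Average over $y$. ∎

### C.2 Proof of Theorem 1

An *$S$-bit observer* is a single machine that keeps $S$ bits between rounds. In each round it sees all masks and the signs of the transmitted cells, and it updates its state arbitrarily.

A $2S$-bit observer can simulate an $S$-bit coordinatewise method. It keeps the server state and two versions of each register, one for each value of the sign. When a cell is transmitted, the observer learns its sign, selects the correct version, and computes the transmitted entry. It then updates both versions of every register using the actual messages. After changing $C$, it therefore suffices to prove the bound for $S$-bit observers.

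We may fix the observer's random string and rescale so that $c_m=b_m$. Put $\rho=1+T/\omega$ and $\eta=\delta^{1/6}$. If $\eta>1/20$, the claim is trivial for $C\ge20$, so assume $\eta\le1/20$.

Divide the rounds into $K=\lceil T/B\rceil$ blocks of length $B=\lceil\eta\omega\rceil$, with the observer idle after round $T$. A cell is absent from a block with probability $q=(1+1/\omega)^{-B}$. Since $B-1<\eta\omega$ and $\omega\ge1$,
$$
q\ge\frac{e^{-\eta}}2\ge\frac13,\qquad\eta\le\frac B\omega\le\beta\le e^\eta\frac B\omega.
$$
Also $KB\le T+\eta\omega$. It follows that $1+K\beta\le e^{2\eta}\rho$ and $K\le\rho/\eta$.

Let $Y_k$ be the state after block $k$. Fix a coordinate $j$ and condition on the signs in the other coordinates. This gives a block protocol with $M$ sites. The pattern of site $m$ is the set of rounds in the block in which cell $(m,j)$ is transmitted. The remaining mask entries, drawn from their conditional law, supply the randomness in $Y_k$.

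Let $\mathcal I_j$ be the information of this protocol, averaged over the other signs. The masks of block $k$ are independent of $(Y_{<k},b)$, and $Y_k$ has at most $S$ bits. Lemma 5 gives $\sum_j\mathcal I_j\le2KS\log2$.

The bound in Lemma 1 is affine in $\mathcal I$, so we can average it over the other signs and over $j$. Using $KS/(Md)\le\delta/\eta$, we get
$$
\frac1d\,\mathbb E\|x_T-x_*\|^2\ge\frac{1-C\eta-C\delta/\eta^5}{M\rho}\ge\frac{1-C\delta^{1/6}}{M\rho}.
$$
Undoing the scaling proves the theorem. ∎

### C.3 Proof of Theorem 4

Take $d=1$ and let the masks indicate availability. An observer keeps two versions of each client's entire state, one for each sign. When a client is available, the observer learns its sign and can compute any message it sends. The method is thus simulated by a $2S$-bit observer, and Section C.2 applies. ∎

### C.4 Proof of Theorem 5

Normalize $\mu=\zeta=1$. Put $\eta=\delta^{1/6}$, and assume as before that $\eta\le1/20$. We build an observer with $M=n$, $d=1$ and $p=1-e^{-\eta}$, so that $\omega=1/(e^\eta-1)\ge1$. It runs for
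$$R=\Big\lceil\frac{T+\eta(T+n)}{\eta n}\Big\rceil$$
rounds.

In each round, the observer gives every site it sees an independent Poisson$(\eta)$ multiplicity, conditioned to be positive. It feeds the resulting samples to the algorithm in uniformly random order. Unconditionally, the multiplicities are independent Poisson$(\eta)$ variables. The samples therefore form an independent uniform sequence, whose total length is Poisson$(\eta nR)$ and is independent of its entries.

The observer stops after feeding $T$ samples, which needs $\lceil\log_2(T+1)\rceil$ extra bits. If there are fewer than $T$ samples, it outputs zero and has squared error at most one. By the Poisson lower tail bound, this has probability at most $e^{-\eta^2(T+n)/4}$. Since $\delta\ge1/n$, we have $\eta\ge(T+n)^{-1/6}$, so this probability is at most $C\eta/(T+n)$.

Finally,
$$n(1+R/\omega)\le n+e^\eta\eta nR\le(1+C\eta)(T+n).$$
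In particular, the observer's value of $\delta$ is at most a constant times that of the theorem. Section C.2 gives
$$
\mathbb E|x_T-x_*|^2+\frac{C\eta}{T+n}\ge\frac{1-C\eta}{T+n}.\qquad∎
$$

## D Analysis of Algorithms 1 and 2

### D.1 Proof of Theorem 2

We analyze the pending set as if the algorithm never stopped early. At the end of round $t$, an open cell $c$ has $a_c\ge(\lfloor rt\rfloor-c)/r\ge0$. Hence
$$
\sum_{c\text{ open}}e^{-pa_c/2}\le\sum_{l\ge0}e^{-4l/s}\le1+\frac s4\le\frac s2.
$$
Write $w(P)=\sum_{c\in P}pa_c/2$. The number of sets of open cells with $w(P)\le s$ is at most
$$
e^s\sum_Pe^{-w(P)}=e^s\prod_c(1+e^{-pa_c/2})\le e^{3s/2}.
$$
The ages depend only on $t$. So $3s$ bits suffice to store $P$ and a failure flag.

By Proposition 2 and independence of the masks, all cells in a given set are pending with probability at most the product of their factors $e^{-pa_c}$. Expand
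$$e^{w(P)}=\prod_c\big(1+\mathbf 1\{c\in P\}(e^{pa_c/2}-1)\big)$$
and take expectations. This gives $\mathbb Ee^{w(P)}\le\prod_c(1+e^{-pa_c/2})\le e^{s/2}$. By Markov's inequality, step 3 fails in a given round with probability at most $e^{-s/2}$.

The assumption on $s$ implies $W\le3N/p$ and $We^{-s/2}\le N^{-4}$. Every cell is open for at least $5p^{-1}\log N$ rounds, so some cell is pending at the end with probability at most $N^{-4}$. The total failure probability is at most $2N^{-4}\le N^{-3}$. On success, every cell has been counted exactly once. ∎

### D.2 Proof of Corollary 1

Choose $\delta_0$ so that the first factor in Theorem 1 equals $1/2$ at $\delta=\delta_0$. A method with error at most $\varepsilon$ has either $\delta>\delta_0$ or $\varepsilon\ge\omega/(2M(T+\omega))$. This proves the lower bound.

For the upper bound, suppose first that $1/(M\varepsilon)\le N/S$. Use (3) with $\gamma_t=1/(t+1)$. Its error is $\omega/(MT)$ on every instance, so $T=\lceil\omega/(M\varepsilon)\rceil$ suffices. It stores $d\lceil\log_2(2MT+1)\rceil\le S$ bits.

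Otherwise, run Algorithm 1 on the vectors $b_m$ with $s=S/6$ and rescale the result. Output zero on failure. The accumulator takes at most $S/2$ bits, the error is at most $N^{-3}$, and $W=O(\omega N/S)$. ∎

### D.3 Proof of Theorem 3

Condition on the current points. The estimator $g$ is unbiased. By independence of the masks and Proposition 3,
$$
\mathbb E\|g-\nabla f(x)\|^2\le\frac{2\omega L}MD_f(w,x)\le\tau L'D_f(w,x).
$$
Let $\mathcal R(z)=\frac{\theta^2L'}2\|z-x_*\|^2$. Smoothness, the inequality $L\le L'$ and the updates give
$$
\mathbb Ef(y^+)\le f(x)-\frac{\|\nabla f(x)\|^2}{L'}+\frac{\mathbb E\|g\|^2}{2L'},
$$
$$
\mathbb E\mathcal R(z^+)=\mathcal R(z)+\theta\langle\nabla f(x),x_*-z\rangle+\frac{\mathbb E\|g\|^2}{2L'}.
$$
By the definition of $x$,
$$\theta(x_*-z)=\theta(x_*-x)+\tau(w-x)+(1-\theta-\tau)(y-x).$$
Add the two estimates and use the variance bound and convexity:
$$
\mathbb E[f(y^+)+\mathcal R(z^+)]\le\theta f(x_*)+\tau f(w)+(1-\theta-\tau)f(y)+\mathcal R(z).
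$$

Write $\Delta(x)=f(x)-f(x_*)$, and define the Lyapunov function $\Psi=\Delta(y)+\Delta(w)+\mathcal R(z)$. Since $\mathbb E\Delta(w^+)=(1-\tau)\Delta(w)+\tau\Delta(y)$, we get
$$\mathbb E\Psi^+\le\Psi-\theta\Delta(y).$$
Initially $\Psi\le3\Delta(x_0)$, because $\theta^2L'\le\mu$. Sum over the $t_0=\lceil6/\theta\rceil$ steps and use convexity. The output has expected gap at most $\Delta(x_0)/2$.

An exact gradient takes at most $2W$ rounds in expectation. A stage therefore takes at most $t_0+2W(1+\tau t_0)=O(W+\sqrt{L'/\mu})$ expected rounds. Running $\lceil\log_2(1/\varepsilon)\rceil$ stages completes the proof. ∎
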